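# Exponential stabilization in different norms by time-independent kernels for time-periodic parabolic PDEs that are separable to finite order at the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stabilization of a 1-D linear parabolic PDE by a static boundary feedback $U(t)=\int_0^1k(y)w(y,t)\,dy$. Chen, Zheng and Zhu obtained a time-independent kernel for separable reaction coefficients $c_1(x)+c_2(t)$. We allow $c_1$ to be a bounded measurable function of $(x,t)$ that is periodic in $t$, with any amplitude and any period. For an equation without a Volterra term, it suffices that the time variation of $c_1$ vanish to order $n$ at the controlled endpoint. The order $n$ depends only on the size of the coefficients, the period and the desired decay rate. A time-periodic Volterra term is allowed if its kernel vanishes to order $n$ at the controlled endpoint and the time variation of both coefficients also vanishes to order $n$ at the other endpoint. We prove exponential estimates and continuous dependence on the initial data in $L^p$ and $W^{1,p}$, with one constant for all $p\in[1,+\infty]$.

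## 1. Introduction

Backstepping stabilizes a 1-D parabolic PDE by mapping it to a stable target system through a Volterra transformation [10]. When the reaction coefficient varies in time, the kernel of the transformation normally does too, and it is constructed under an analyticity or Gevrey assumption in time [14,16].

Chen, Zheng and Zhu [4] avoided both features for coefficients
$$c(x,t)=c_1(x)+c_2(t).\tag{1}$$
For $C^1$ data they found a time-independent kernel and established exponential stability in $L^p$ and $W^{1,p}$. They left open the construction of time-independent kernels for coefficients of general form. A later version of their result, stated in [5], admits a third term whose spatial oscillation tends to zero as $t\to\infty$. Time-independent kernels have since been used for input-to-state stabilization [2,3].

Condition (1) is tied to the method. Suppose that $u=w+\int_0^x\kappa(x,y)w(y,t)\,dy$ maps $w_t=w_{xx}+cw$ to $u_t=u_{xx}-\lambda(x,t)u$. The kernel equations are
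$$\lambda(x,t)+c(x,t)=2\tfrac{d}{dx}\kappa(x,x),\qquad \kappa_{xx}-\kappa_{yy}=(\lambda(x,t)+c(y,t))\kappa .$$
Hence $c(x,t)-c(y,t)$ must be independent of $t$ wherever $\kappa(x,y)\ne0$.

Persistent non-separable coefficients can be handled if the gain is allowed to vary. Examples are event-triggered gain scheduling for slowly varying coefficients [9], feedback through sufficiently many point actuators [11], and periodic feedback for periodic equations [13,19]. Constant gains are more restrictive. A periodic ODE can be stabilizable by a periodic gain and by no constant one [19, Remark 3.1], and the lack of general positive results for constant gains is noted in [15].

In this paper we show that, for periodic coefficients, separability is needed only to finite order at the boundary. The construction has three ingredients:

- a boundary condition that depends continuously on the frequency and excludes unstable Floquet solutions;
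- a pole-moving argument that makes this dependence polynomial;
- a boundary-layer construction that replaces the resulting time derivatives by a fixed spatial kernel.

The contribution is as follows.

- A static feedback exists for a class of large, persistent, non-separable coefficients with no interior regularity in $x$ or $t$. To our knowledge, earlier results on time-independent kernels do not cover this class.
- Without a Volterra term, the only structural condition besides periodicity is imposed at $x=1$. The kernel can then be supported arbitrarily close to that point.

The question of [4] is not settled in full, since periodicity and the endpoint conditions remain as hypotheses.

Several ideas are borrowed. The description of periodic systems by harmonics is classical [20]. In it, a time-invariant law acts on each harmonic separately, as in decentralized control [18]. The passage from continuous to polynomial laws is modeled on Runge's pole pushing and the Oka principle [7]. Zero-number arguments in Floquet theory are due to Chow, Lu and Mallet-Paret [6]. Expressing functions of a second-order operator through the wave equation is the transmutation method; see, e.g., [8].

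Section 2 states the result and outlines the proof. Section 3 constructs the polynomial law, and Section 4 the kernel. Section 5 proves the main theorem, and Section 6 concludes.

**Notation.** We write $\|\cdot\|_p$ for the norm of $L^p(0,1)$, and set $\|\varphi\|_{1,p}=\|\varphi\|_p+\|\varphi'\|_p$ and $w[t]=w(\cdot,t)$. The Neumann Laplacian on $(0,1)$ is $\Delta$. Given a period $T$, let $\mathbb T=\mathbb R/T\mathbb Z$ and $\omega=2\pi/T$, and write $u=\sum_j\hat u_je^{ij\omega t}$. On $\mathbb C^2$ the dot product is bilinear, and $\mathbf e=(1,0)$. We put $g^*(s)=\overline{g(\bar s)}$ and call $g$ *symmetric* if $g^*=g$. For $\zeta\in\mathbb C$, $\mu$ is a square root of $\zeta$ with $\operatorname{Re}\mu\ge0$.

## 2. Problem Setting, Main Result and Technical Line

### 2.1. Problem Setting and Main Result

Consider, for $0<x<1$ and $t>0$,
$$
\begin{aligned}
&w_t(x,t)=w_{xx}(x,t)+c(x,t)w(x,t)+\int_0^xf(x,y,t)w(y,t)\,dy,\\
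&w_x(0,t)=0,\qquad w_x(1,t)=U(t),\qquad w(x,0)=w_0(x).
\end{aligned}\tag{2}
$$
All coefficients are real Borel functions. We assume that
$$c(x,t)=c_1(x,t)+c_2(t)+c_3(x,t),\tag{3}$$
where

- $c_1$ and $f$ are $T$-periodic in $t$, and $\sup|c_1|+\sup|f|\le M$;
- $c_2$ is locally bounded;
- $c_3$ is bounded, and $\|c_3[t]\|_\infty\to0$ as $t\to\infty$.

Solutions are understood in the mild sense recalled in Section 5. The endpoint conditions require, for some constant $K$ and all $0\le y\le x\le1$ and $t,t'$, that
$$|c_1(x,t)-c_1(x,t')|+|f(x,y,t)|\le K(1-x)^n,\tag{R}$$
$$|c_1(x,t)-c_1(x,t')|+|f(x,y,t)-f(x,y,t')|\le Kx^n.\tag{L}$$
Since $K$ is arbitrary, they impose nothing away from the endpoints.

**Theorem 2.1.** *For all $M,T,\sigma>0$ there is an integer $n=n(M,T,\sigma)$ with the following property. Assume (3) and one of the following:*

- *(a) $f\equiv0$, and (R) holds;*
- *(b) (R) and (L) hold;*
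- *(c) $c_1$ and $f$ are independent of $t$.*

*Then there is a real $k\in C_c^\infty(0,1)$, independent of $c_2$ and $c_3$, such that system (2) with*
$$U(t)=\int_0^1k(y)w(y,t)\,dy\tag{4}$$
*has the following properties.*

*(i) For every $w_0\in L^1(0,1)$ there is a unique solution $w\in C([0,\infty);L^1(0,1))$.*

*(ii) Let $\rho(t)=\exp\big(-\sigma t+\int_0^tc_2\big)$. There is a constant $C$, independent of $p$, $c_2$ and $w_0$, such that for all $p\in[1,+\infty]$ and $t>0$,*
$$\|w[t]\|_p\le C\rho(t)\|w_0\|_p,\qquad \|w[t]\|_{1,p}\le C\rho(t)\|w_0\|_{1,p},$$
$$\|w[t]\|_{1,\infty}\le C(1+t^{-1})\rho(t)\|w_0\|_1 .$$

*(iii) If $c_2\le\sigma$, the solutions $w_1,w_2$ with data $w_{01},w_{02}$ satisfy*
$$\sup_{t>0}\|w_1[t]-w_2[t]\|_p\le C\|w_{01}-w_{02}\|_p,\qquad \sup_{t>0}\|w_1[t]-w_2[t]\|_{1,p}\le C\|w_{01}-w_{02}\|_{1,p}.$$

*The support of $k$ can be placed in any prescribed neighborhood of $\{1\}$ in case (a), and of $\{0,1\}$ in case (b).*

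**Remark 2.1.** If $c_2$ is bounded above, the decay rate is at least $\sigma-\sup c_2$. Case (c) recovers, with a different kernel, the stabilization results of [4,5]. It follows from classical pole shifting [17]. The new cases are (a) and (b).

For example, take $f\equiv0$ and $c_1=\theta(t)a(x)$, where $\theta$ is bounded and periodic, $a$ is bounded, and $a(x)=O((1-x)^n)$ for every $n$. Then every decay rate is attained. For smooth $c$, condition (1) says that $c_{xt}\equiv0$. Case (a) asks only that finitely many derivatives $\partial_x^ic_1(1,t)$ be independent of $t$.

### 2.2. Technical Line

Put $V(t)\varphi=c_1[t]\varphi+\int_0^xf(x,y,t)\varphi(y)\,dy$ and $\mathcal H=L^2(\mathbb T;H^1(0,1))\times L^2(\mathbb T)$. For $s\in\mathbb C$ write $\zeta_j=s+ij\omega$. An *$s$-solution* is a pair $(u,v)\in\mathcal H$ such that, for all $j\in\mathbb Z$,
$$\zeta_j\hat u_j-\hat u_j''=\widehat{(Vu)}_j,\qquad \hat u_j'(0)=0,\qquad \hat u_j'(1)=\hat v_j .\tag{5}$$
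Thus $e^{st}u$ solves the equation in (2) with $c=c_1$ and $U=e^{st}v$.

Fix $x_0\in\{0,1\}$ and let $\Gamma\varphi=(\varphi'(1),\varphi(x_0))$. We use two kinds of boundary laws.

- A *frequency law* is a $\mathbb C^2$-valued function $L$. It requires $L(\zeta_j)\cdot\Gamma\hat u_j=0$ for all $j$.
- A *static law* is a linear functional $\Lambda$. It requires $\hat u_j'(1)=\Lambda\hat u_j$ for all $j$.

A number $s$ is an *exponent* of a law if some nonzero $s$-solution satisfies the law. The set of exponents is invariant under $s\mapsto s+i\omega$. For symmetric $L$ it is also invariant under conjugation. A law is *$\sigma$-stable* if it has no exponent with $\operatorname{Re}s\ge-\sigma$.

**Step 1:** find a $\sigma$-stable polynomial law $P=(P_0,P_1)$. It represents the condition $P_0(\partial_t)w_x(1,t)+P_1(\partial_t)w(x_0,t)=0$. This step uses periodicity, but not (R) or (L).

**Step 2:** reproduce this condition, up to a small error, by a static law supported in thin boundary layers. This step uses (R) and, in case (b), (L).

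**Step 3:** pass from exponents to estimates in different norms.

## 3. Existence of a Polynomial Boundary Law

A pair $P=(P_0,P_1)$ of real polynomials is *proper* if $P_0$ is monic and $\deg P_1<\deg P_0$.

**Proposition 3.1.** *Suppose that $x_0=0$, or that $x_0=1$ and $f\equiv0$. Then there is a proper $\sigma$-stable law $P$ with $\deg P_0\le d_*$, where $d_*$ depends only on $M,T,\sigma$.*

We prove this after three lemmas. Let $\mathbb H=\{\operatorname{Re}s\ge-\sigma-1\}$, $\lambda=\sigma+2$ and
$$\psi_\zeta(x)=\frac{\cosh\mu x}{\mu\sinh\mu},\qquad G_\zeta(F,a)=(\zeta+\lambda-\Delta)^{-1}F+a\psi_{\zeta+\lambda}.$$
The function $G_\zeta(F,a)$ solves $(\zeta+\lambda)\varphi-\varphi''=F$ with $\varphi'(0)=0$ and $\varphi'(1)=a$.

For $0<b<1$ let $Y_b=H^1(0,1)\cap H^{7/4}(0,b)$. The map $G_\zeta:L^2\times\mathbb C\to Y_b$ is compact. By interpolation and the formula for $\psi_\zeta$, its norm is at most $C_b(1+|\zeta|)^{-1/8}$ on $\mathbb H$. Therefore the Fourier multiplier
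$$\mathcal G_s=\operatorname{diag}(G_{\zeta_j}):L^2(\mathbb T;L^2\times\mathbb C)\to L^2(\mathbb T;Y_b)$$
is compact and holomorphic for $\operatorname{Re}s>-\lambda$. It tends to zero in norm as $\operatorname{Re}s\to+\infty$.

For $\ell\in\ell^\infty(\mathbb Z;\mathbb C^2)$ define an operator on $\mathcal H$ by
$$\mathcal L(s,\ell)(u,v)=\Big(u-\mathcal G_s\big((V+\lambda)u,v\big),\ \sum_j\ell_j\cdot\big(\hat v_j,\hat u_j(x_0)\big)e^{ij\omega t}\Big).$$
Its first component vanishes exactly on $s$-solutions. It is Lipschitz in $\ell$, uniformly in $s$.

**Lemma 3.1.** *Let $\sigma'\in\{\sigma,\sigma+1\}$. Suppose that on $\{\operatorname{Re}s\ge-\sigma'\}$ the law $L$ is continuous, tends to $\mathbf e$ at infinity and has no exponent. Then $\mathcal L(s,(L(\zeta_j))_j)$ has a uniformly bounded inverse on this half-plane.*

**Proof.** The operator is an injective compact perturbation of the identity, so it is invertible. It is norm continuous in $s$ and tends to the identity as $\operatorname{Re}s\to+\infty$. Replacing $s$ by $s+i\omega$ conjugates it by the unitary multiplication by $e^{i\omega t}$. The bound thus reduces to a compact set of $s$. ∎

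We call $Q:\mathbb H\to\mathbb C^2$ a *reference law* if it is continuous and symmetric, equals $\mathbf e$ outside a bounded set, and has no exponent in $\mathbb H$. It need not be holomorphic.

**Lemma 3.2.** *If $x_0=0$, a reference law exists.*

**Proof.** Let $\tau=6M+1$ and $\vartheta(\zeta)=\min\{1,(\operatorname{Re}\mu-\tau)_+\}$. Where $\operatorname{Re}\mu\ge\tau$, the function $D=\mu\sinh\mu$ has the symmetric logarithm $\operatorname{Log}(\mu/2)+\mu+\operatorname{Log}(1-e^{-2\mu})$. Set
$$Q=\big(\vartheta D^{\vartheta-1},(1-\vartheta)D^{\vartheta}\big)$$
there, and $Q=(0,1)$ elsewhere. Since $\operatorname{Re}\mu\to\infty$ as $\zeta\to\infty$ in $\mathbb H$, only the absence of exponents needs proof.

If $\zeta\varphi-\varphi''=F$ and $\varphi'(0)=0$, then
$$\varphi(x)=\varphi(0)\cosh\mu x-\int_0^x\frac{\sinh\mu(x-y)}{\mu}F(y)\,dy.$$
When $\operatorname{Re}\mu\ge\tau$ we also have
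$$\varphi(x)=\frac{\varphi'(1)}{D}\cosh\mu x+\int_0^1\frac{\cosh(\mu\min\{x,y\})\cosh(\mu(1-\max\{x,y\}))}{D}F(y)\,dy .$$
Add these formulas with weights $1-\vartheta$ and $\vartheta$. If $Q(\zeta)\cdot\Gamma\varphi=0$, the terms outside the integrals cancel.

The first kernel occurs only when $\operatorname{Re}\mu\le\tau+1$. With $r=x-y$, its modulus is at most $\min\{r,|\mu|^{-1}\}e^{r\operatorname{Re}\mu}$. Treating $\operatorname{Re}\mu\le\tau/2$ and $\operatorname{Re}\mu>\tau/2$ separately bounds this by $6\tau^{-1}e^{\tau r}$. The second kernel is bounded by $3\tau^{-1}e^{-\tau|x-y|}$. Hence
$$\|e^{-\tau x}\varphi\|_2\le6\tau^{-1}\|e^{-\tau x}F\|_2 .$$
The Volterra structure gives $\|e^{-\tau x}V(t)\varphi\|_2\le M\|e^{-\tau x}\varphi\|_2$. By Parseval's identity and $6M<\tau$, every $s$-solution obeying $Q$ is zero. ∎

**Lemma 3.3.** *If $x_0=1$ and $f\equiv0$, a reference law exists.*

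**Proof.** Let $|\operatorname{Im}s|\le\omega/2$ and $\operatorname{Re}s>-\lambda$. Suppose first that $s$ is an exponent of the Neumann law $\mathbf e$, with solution $(u,0)$. Then $u\in L^2(\mathbb T;H^2)\cap H^1(\mathbb T;L^2)$, so $u$ is continuous.

For $a=1$ or $a=i$, the real solution $\operatorname{Re}(ae^{st}u)$ does not vanish identically for large $t$. By Lemma A.1, the sequence $\operatorname{Re}(a\,u(1,0)e^{smT})$ has a strict constant sign for large integers $m$. This forces $e^{sT}>0$, so $s$ is real.

For a nonzero real $u$, Lemma A.1 and periodicity show that $u(1,t)$ never vanishes. Thus $\hat u_0(1)\ne0$, and the Neumann $s$-solutions form a one-dimensional space.

By the Fredholm alternative, the adjoint equation $-\xi_t+s\xi=\xi_{xx}+c_1\xi$ has a nonzero real periodic solution with Neumann conditions. Reversing time in the argument above gives $\hat\xi_0(1)\neq0$. By Green's formula, every $s$-solution satisfies $\int_{\mathbb T}v(t)\xi(1,t)\,dt=0$. So if $v$ is constant, it is zero.

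For any $s$ in the strip, let $\mathcal N(s)$ be the space of $s$-solutions with constant $v$. If $s$ is not a Neumann exponent, $v$ determines the solution. In either case, therefore, $\dim\mathcal N(s)\le1$, and $\Gamma\hat u_0\ne0$ on $\mathcal N(s)\setminus\{0\}$.

The space $\mathcal N(s)$ is the kernel of the map $(u,v)\mapsto u-\mathcal G_s((V+\lambda)u,v)$ on $L^2(\mathbb T;H^1)\times\mathbb C$, which is Fredholm of index one. Hence this map is onto, and $\mathcal N(s)$ is a line depending continuously on $s$.

By the analytic Fredholm theorem, the strip contains finitely many Neumann exponents $s_i\in\mathbb H$. Off the Neumann exponents, $g(s)=\hat u_0(1)/v$ is holomorphic and symmetric. It tends to infinity at each $s_i$, so it has a pole there, of some order $m_i$. With $\alpha=\prod_i(s-s_i)^{m_i}$, the vector $\gamma=(\alpha,\alpha g)$ is continuous, symmetric and nonzero. It spans the image of $\mathcal N(s)$ under $(u,v)\mapsto\Gamma\hat u_0$.

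Choose a real symmetric cutoff $\vartheta$, compactly supported in $|\operatorname{Im}s|<\omega/2$, that equals $1$ near a real interval containing $-\sigma-1$ and all $s_i$. On the part of the strip in $\mathbb H$ set
$$\tilde\alpha=\exp\Big((1-\vartheta)\sum_im_i\operatorname{Log}(s-s_i)\Big),\qquad Q=\mathbf e+(\tilde\alpha-\alpha)\frac{\bar\gamma}{|\gamma|^2},$$
with $\tilde\alpha=1$ where $\vartheta=1$. Elsewhere set $Q=\mathbf e$.

For $s$ in the strip, $Q(\zeta_j)=\mathbf e$ when $j\ne0$. An $s$-solution obeying $Q$ therefore lies in $\mathcal N(s)$. It vanishes because $Q\cdot\gamma=\tilde\alpha\ne0$. ∎

**Proof of Proposition 3.1.**

*Step 1: a margin.* Extend the reference law to a continuous symmetric function on $\mathbb C$ such that $Q-\mathbf e$ has compact support. By Lemma 3.1, there is $\eta>0$ such that
$$\|\mathcal L(s,\ell)^{-1}\|\le C\quad\text{whenever } s\in\mathbb H\text{ and }\sup_j|\ell_j-Q(\zeta_j)|\le\eta.\tag{6}$$
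After mollifying and halving $\eta$, we may assume that $Q$ is smooth. Choose $B\ge\sigma$ such that $Q-\mathbf e$ is supported in $\{|\operatorname{Re}s|<B,\ |\operatorname{Im}s|<B\}$.

*Step 2: rational approximation off finitely many segments.* The Cauchy–Pompeiu formula gives
$$Q(s)=\mathbf e+\int_{\mathbb R}I(s,y)\,dy,\qquad I(s,y)=\frac1\pi\int_{\mathbb R}\frac{\bar\partial Q(x+iy)}{s-x-iy}\,dx .$$
The function $I$ is bounded on $\{y\ne\operatorname{Im}s\}$. To see this, subtract from the numerator its value at $x=\operatorname{Re}s$ on the interval $|x-\operatorname{Re}s|\le1$. Also $|\partial_yI|\le C(1+|y-\operatorname{Im}s|^{-2})$.

Let $y_m=(m+\frac12)\kappa$. By these two bounds, the sums $\mathbf e+\kappa\sum_mI(s,y_m)$ converge to $Q$ as $\kappa\to0$, uniformly off the lines $\operatorname{Im}s=y_m$. Fix $\kappa$ such that $\kappa/\omega$ is irrational and the error is below $\eta/2$. From now on $m$ ranges over the finitely many indices with $|y_m|\le B$.

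Choose $R\in(0,\frac14]$ such that $|Q(s)-Q(s')|\le\eta$ for $|s-s'|\le2R$, and
$$|y_m-y_{m'}+j\omega|>4R\quad\text{unless } m=m'\text{ and } j=0.\tag{7}$$
Put $\delta=R/10$ and
$$
\begin{aligned}
\Sigma&=\textstyle\bigcup_m\{|\operatorname{Re}s|<B+2,\ |\operatorname{Im}s-y_m|<R\},\\
S_m&=\{-\sigma\le\operatorname{Re}s\le B+2,\ |\operatorname{Im}s-y_m|\le R\},\\
D_m(X)&=\{\operatorname{Re}s<X,\ |\operatorname{Im}s-y_m|<\delta\}.
\end{aligned}
$$
Call $(P,q)$ *admissible* if $P$ is proper, $q$ is a real monic polynomial of degree $\deg P_0$ with all zeros in $\Sigma$, and $L=P/q$ satisfies $\sup_{\mathbb C\setminus\Sigma}|L-Q|<\eta$. By (6), every exponent of such a $P$ with $\operatorname{Re}s\ge-\sigma$ lies in some $S_m$ modulo $i\omega$.

Replace each $I(s,y_m)$ by a fine Riemann sum in $x$, using the same nodes for all $m$. The result is a symmetric rational function $P/q$, equal to $\mathbf e$ at infinity, with poles on the segments $[-B,B]+iy_m$. It is within $3\eta/4$ of $Q$ at all points at distance at least $\delta$ from these segments. So $(P,q)$ is admissible. By (6) and (7), the following holds with $X_m=B+1$:
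$$\text{for each } m,\text{ all exponents of } P \text{ in } S_m\text{ lie in } D_m(X_m).\tag{8}$$

We will show that any $X_m>-\sigma$ can be lowered by $\delta$, together with the bound on the conjugate line, while admissibility and the other bounds are kept. Since $\delta$ is fixed, finitely many such moves give a $\sigma$-stable $P$.

*Step 3: a scalar characteristic function.* Fix $m$ with $X_m>-\sigma$. Put
$$s_*=X_m-2\delta+iy_m,\qquad z=s-s_*,\qquad \nu(s)=Q\big(s_*+(1-2R/|z|)_+z\big).$$
The function $\nu$ is continuous and within $\eta$ of $Q$. It equals $\nu_*:=Q(s_*)$ for $|z|\le2R$.

Let $s\in\mathbb H$ with $|\operatorname{Im}s-y_m|\le2R$. By (7), $\zeta_j\notin\overline\Sigma$ for $j\ne0$. Take $\ell_0=\nu(s)$ and $\ell_j=L(\zeta_j)$ for $j\ne0$. Using (6), define
$$(u,v)=\mathcal L(s,\ell)^{-1}(0,1),\qquad \gamma(s)=\Gamma\hat u_0,\qquad \chi(s)=P(s)\cdot\gamma(s).$$
The $s$-solutions that obey $P$ on all harmonics $j\ne0$ are exactly the multiples of $(u,v)$. Hence $s$ is an exponent of $P$ if and only if $\chi(s)=0$.

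The function $\gamma$ is continuous and satisfies $\nu\cdot\gamma=1$. It is holomorphic in the disc $|z|<2R$, which lies in $\mathbb H$. If $\tilde\gamma$ is built from another admissible pair and the same $\nu$, then (6) gives
$$|\tilde\gamma-\gamma|\le C\sup_{\mathbb C\setminus\Sigma}|\tilde L-L|.\tag{9}$$
The same construction gives a continuous characteristic function, satisfying (9), on every other $S_{m'}$.

*Step 4: one move.* Let $Z=S_m\setminus D_m(X_m-\delta)$. This set is compact, and $|z|\ge\delta$ on it. By (8), the zeros of $\chi$ in $Z$ satisfy $|z|\le\sqrt5\,\delta<3\delta$. They are finite in number, since $\chi\ne0$ at $z=R/2$. If there are none, the move is complete.

Otherwise let $\Pi$ be the monic polynomial with these zeros and their multiplicities, and let $l=\deg\Pi$. The function $\phi=\chi/\Pi$ is holomorphic for $|z|<2R$. It is continuous and nonzero on $Z$.

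For a large integer $N$, let $\phi_N$ be the Taylor polynomial of $\phi$ at $s_*$ of degree $N-1$. Divide
$$z^{2N}=\Pi h+r,\qquad\deg r<l.$$
Constants in this step are independent of $N$. Hermite's remainder formula on $|z|=3\delta$ and Cauchy's estimates on $|z|=R$ give
$$|r|\le C(3\delta)^{2N}(1+|z|)^l,\qquad|\phi_N|\le CN\max\{1,|z|/R\}^N.\tag{10}$$
On $S_m$ we then have
$$|h|\le C\max\{|z|,3\delta\}^{2N},\qquad|\phi_N\,\nu_*\cdot\gamma-\phi|\le CN(|z|/R)^N.\tag{11}$$
The first bound follows from (10) for $|z|\ge3\delta$, and from the maximum principle inside that circle. The second follows from (10) for $|z|\ge R$. For $|z|\le R$, use $\nu_*\cdot\gamma=1$ and apply the maximum principle to $(\phi_N-\phi)/z^N$.

Put $\theta=r\phi_N/h$ and $\varepsilon_N=N(3\delta/R)^{2N}=N(0.09)^N$. For large $N$, (10) shows that $|r|\le\frac12|z|^{2N}$ when $|z|\ge R$. In that region $h$ has no zeros, and
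$$|\theta|\le C\varepsilon_N(R/|z|)^{N-2l}.\tag{12}$$
Define real polynomials
$$\tilde q=hh^*q,\qquad\tilde P=hh^*P+h^*r\phi_N\,\nu_*+h\,r^*\phi_N^*\,\overline{\nu_*}.$$
Then $\tilde L-L=(\theta\nu_*+\theta^*\overline{\nu_*})/q$. The disc $|z|<R$ and its conjugate lie in $\Sigma$. So by (12), this difference vanishes at infinity and is $O(\varepsilon_N)$ outside $\Sigma$. For large $N$, the pair $(\tilde P,\tilde q)$ is therefore admissible, and $\tilde\gamma-\gamma=O(\varepsilon_N)$.

On $S_m$, (7) and (12) give $h^*\ne0$ and $\theta^*=O(\varepsilon_N)$. Since $h\chi=(z^{2N}-r)\phi$, the new characteristic function $\tilde\chi=\tilde P\cdot\tilde\gamma$ satisfies
$$\frac{\tilde\chi}{h^*}=z^{2N}\phi+r(\phi_N\nu_*\cdot\gamma-\phi)+(hP+r\phi_N\nu_*)\cdot(\tilde\gamma-\gamma)+h\theta^*\,\overline{\nu_*}\cdot\tilde\gamma .$$
On $Z$, (10), (11) and $|z|\ge\delta$ bound the second term by $CN(9\delta/R)^N|z|^{2N}$. They also give $|h|+|r\phi_N|\le CN9^N|z|^{2N}$. Consequently
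$$\sup_Z\Big|\frac{\tilde\chi}{h^*z^{2N}}-\phi\Big|\le CN(0.9)^N+CN^2(0.81)^N\longrightarrow0 .$$
Thus $\tilde P$ has no exponent in $Z$ for large $N$. Since $\tilde P$ is real, it has none in the conjugate set.

On each remaining $S_{m'}$, we have $\tilde P/(hh^*)\to P$ and $\tilde\gamma\to\gamma$ uniformly. So the compact set $S_{m'}\setminus D_{m'}(X_{m'})$ stays free of exponents. This completes the move.

*Step 5: a uniform degree.* The pairs $(c_1,f)$ with $\|c_1\|_{L^\infty}+\|f\|_{L^\infty}\le M$, and with $f=0$ if $x_0=1$, form a weak-$*$ compact metrizable set. We claim that the pairs for which a fixed proper $P$ is $\sigma$-stable form a relatively open subset.

Let $L=P/(\zeta+\lambda)^{\deg P_0}$. Take a weak-$*$ convergent sequence of coefficients, with operators $V^i$ and limit operator $V$. Suppose that each has an exponent $s^i$ with $\operatorname{Re}s^i\ge-\sigma$ and $|\operatorname{Im}s^i|\le\omega$, and let $(u^i,v^i)$ be a corresponding solution of norm one.

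The $s^i$ are bounded, because $\mathcal L$ tends to the identity as $\operatorname{Re}s\to+\infty$, uniformly in the coefficients. The functions $V^iu^i$ are bounded in $L^2$. Both $\mathcal G_s$ and the multiplier $(L(\zeta_j)-\mathbf e)_j$ are compact and norm continuous in $s$. Hence a subsequence of $(s^i,u^i,v^i)$ converges strongly to some $(s,u,v)$. Then $V^iu^i\rightharpoonup Vu$, so $s$ is an exponent for the limiting coefficients. This proves the claim.

By Steps 1–4 these open sets cover the compact set. A finite subcover gives $d_*$. ∎

## 4. Existence and Regularity of the Kernel Function

Take $d_*$ large enough for both choices of $x_0$, and set $n=2d_*+2$.

**Proposition 4.1.** *Under (a), (b) or (c), there is a real $k\in C_c^\infty(0,1)$ such that the static law $\varphi\mapsto\int_0^1k\varphi$ is $\sigma$-stable. Its support can be chosen as in Theorem 2.1.*

**Proof.** Steps 1–3 treat case (a) with $x_0=1$ and case (b) with $x_0=0$. Take $P$ from Proposition 3.1, and put $d=\deg P_0$ and $L=P/(\zeta+\lambda)^d$. Let $\epsilon>0$ be small and $b=1-\epsilon$. Constants in Steps 1 and 2 are independent of $\epsilon$, $s$ and $j$.

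*Step 1: an exact identity for frozen coefficients.* In case (a), set $J=[1-2\epsilon,1]$ and $b_0=b$. In case (b), set $J=[0,\epsilon]\cup[1-2\epsilon,1]$ and $b_0=0$. Put $\Gamma_\epsilon\varphi=(\varphi'(b),\varphi(b_0))$.

Let $W$ be multiplication by $c_1(x,0)$ on $[1-2\epsilon,1]$. In case (b), let $W=V(0)$ on $[0,\epsilon]$. The endpoint conditions give
$$\|(V(t)-W)\varphi\|_{L^2(J)}\le C\epsilon^n\|\varphi\|_2.\tag{13}$$

With $\beta_i=(i-\frac12)\pi/\epsilon$, define the entire function
$$E(\zeta)=\frac{\cosh\epsilon\mu}{\prod_{i=1}^d(\zeta+\beta_i^2)}.$$
Expand $P_0$ and $P_1$, each divided by this product, into partial fractions. The residues are $O(\epsilon^{-2})$. Moreover
$$\frac{\cosh\epsilon\mu}{\zeta+\beta_i^2}=\frac{(-1)^{i-1}}{\beta_i}\int_0^\epsilon\cos(\beta_i\tau)\cosh(\mu\tau)\,d\tau .$$
Hence there are real smooth functions $g_0,g_1$, with $|g_i|+\epsilon|g_i'|\le C/\epsilon$, such that
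$$EP_0=\cosh\epsilon\mu+\int_0^\epsilon g_0(\tau)\cosh\mu\tau\,d\tau,\qquad EP_1=\int_0^\epsilon g_1(\tau)\cosh\mu\tau\,d\tau .$$

From Lemma A.2, take the functionals $B_\tau$ centered at $b$ and the functionals $A_\tau$ centered at $b_0$. If $b_0=0$, apply $A_\tau$ to the even extension. Define
$$
\begin{aligned}
\mathcal F\varphi={}&\varphi'(1)+\varphi'(1-2\epsilon)+B_\epsilon\varphi+2\int_0^\epsilon g_1(\tau)A_\tau\varphi\,d\tau\\
&+\int_0^\epsilon g_0(\tau)\big(\varphi'(b+\tau)+\varphi'(b-\tau)+B_\tau\varphi\big)\,d\tau .
\end{aligned}
$$
This functional is real and independent of $\zeta$. Integration by parts gives
$$\mathcal F\varphi=\varphi'(1)+\varphi'(1-2\epsilon)+\mathfrak m(\varphi),\qquad|\mathfrak m(\varphi)|\le C\epsilon^{-1}\max_J|\varphi|.\tag{14}$$
Suppose that $\varphi''+W\varphi=\zeta\varphi$ on $J$, with $\varphi'(0)=0$ in case (b). Then Lemma A.2 yields
$$\mathcal F\varphi=2E(\zeta)\,P(\zeta)\cdot\Gamma_\epsilon\varphi.\tag{15}$$

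*Step 2: the static law $\mathcal F=0$ is $\sigma$-stable for small $\epsilon$.* Let $\operatorname{Re}s\ge-\sigma$, and let $(u,v)$ be an $s$-solution with $\mathcal F\hat u_j=0$ for all $j$. Fix $j$, and write $\varphi=\hat u_j$, $\zeta=\zeta_j$, $F=\widehat{(Vu)}_j$ and
$$a_j=\|\varphi\|_2+\|F\|_2+\epsilon^{-n}\|F-W\varphi\|_{L^2(J)}.$$
By (13) and Parseval's identity, $\sum_ja_j^2\le C\|(u,v)\|_{\mathcal H}^2$. We claim that
$$|L(\zeta)\cdot\Gamma\varphi|\le C\epsilon^{1/4}a_j.\tag{16}$$
Given (16), Lemma 3.1 implies $\|(u,v)\|_{\mathcal H}\le C\epsilon^{1/4}\|(u,v)\|_{\mathcal H}$. So $(u,v)=0$ for small $\epsilon$.

To prove (16), first let $|\zeta|\ge\epsilon^{-1/4}$. Then $\operatorname{Re}\mu\ge|\mu|/2$ and $|L(\zeta)-\mathbf e|\le C\epsilon^{1/4}$. Decompose
$$\varphi=\varphi_1+\varphi'(1)\psi_\zeta,\qquad\varphi_1=(\zeta-\Delta)^{-1}F.$$
We have $|\zeta|\|\varphi_1\|_2+\|\varphi_1\|_{H^2}\le Ca_j$ and $\varphi_1'(1)=0$. Hence
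$$\|\varphi_1\|_\infty\le C|\zeta|^{-3/4}a_j,\qquad|\varphi_1'|\le C\epsilon^{1/2}a_j\ \text{ on }[1-2\epsilon,1].\tag{17}$$
Also $\|\psi_\zeta\|_\infty\le C/|\mu|$, and $|\psi_\zeta'(x)|$ is comparable to $e^{-(1-x)\operatorname{Re}\mu}$ for $x\ge\frac12$. In this range of $\zeta$, therefore, (16) follows from
$$|\varphi'(1)|\le C\epsilon^{1/4}a_j.\tag{18}$$

*High frequencies.* Let $|\mu|\ge\Xi/\epsilon$, where $\Xi\ge1$. By (14), $|\mathcal F\psi_\zeta-1|\le Ce^{-\Xi}+C/\Xi$. Fix $\Xi$, independently of $\epsilon$, so that this is at most $\frac12$. By (14) and (17), $|\mathcal F\varphi_1|\le C\epsilon^{1/2}a_j$. Since $\mathcal F\varphi=0$, we obtain (18).

For the other two ranges, $|\mu|\le\Xi/\epsilon$. Let $\varphi_0$ solve $\varphi_0''+W\varphi_0=\zeta\varphi_0$ on $J$, with the same Cauchy data as $\varphi$ at $b$, and also at $0$ in case (b). Since $\epsilon^2|\zeta|\le\Xi^2$, Gronwall's inequality gives
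$$\|\varphi-\varphi_0\|_{C^1(J)}\le C\epsilon^na_j .$$
By scaling, $E(\zeta)=\epsilon^{2d}E_1(\epsilon^2\zeta)$, where $E_1$ is a fixed entire function whose zeros lie in $(-\infty,-\pi^2/4]$. Thus $|E(\zeta)|\ge\epsilon^{2d}/C$ once $\epsilon^2\sigma\le1$. Apply (15) to $\varphi_0$, and use $\mathcal F\varphi=0$ and (14). This gives
$$|L(\zeta)\cdot\Gamma_\epsilon\varphi|\le C\epsilon^{n-1-2d}a_j\le C\epsilon\,a_j.\tag{19}$$

*Intermediate frequencies.* Let $\epsilon^{-1/4}\le|\zeta|\le\Xi^2/\epsilon^2$. Then $|L\cdot\Gamma_\epsilon\psi_\zeta|\ge e^{-\Xi}/C-C\epsilon^{1/4}$, which is bounded below for small $\epsilon$. By (17), $|L\cdot\Gamma_\epsilon\varphi_1|\le C\epsilon^{1/4}a_j$. So (19) gives (18).

*Low frequencies.* Let $|\zeta|\le\epsilon^{-1/4}$. Equation (5) gives $\|\varphi\|_{H^2}\le C\epsilon^{-1/4}a_j$. Therefore
$$|\Gamma\varphi-\Gamma_\epsilon\varphi|\le C\epsilon^{1/2}\|\varphi\|_{H^2}\le C\epsilon^{1/4}a_j .$$
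Together with (19), this proves (16).

*Step 3: a smooth kernel.* Fix such an $\epsilon$, so small that $J$ lies in the prescribed neighborhood. The law just obtained is $\Lambda\varphi=-\varphi'(1-2\epsilon)-\mathfrak m(\varphi)$. It belongs to $Y_b^*$, because $H^{7/4}(0,b)\subset C^1[0,b]$.

The exponents of any $\Lambda\in Y_b^*$ are the points $s$ at which
$$u\mapsto u-\mathcal G_s\big((V+\lambda)u,\Lambda u\big)$$
has a nontrivial kernel in $L^2(\mathbb T;Y_b)$. For a $\sigma$-stable $\Lambda$, the argument of Lemma 3.1 bounds the inverse of this operator uniformly on $\operatorname{Re}s\ge-\sigma$. Hence $\sigma$-stability is an open condition in $Y_b^*$.

If $\varphi\in Y_b$ is annihilated by all $k\in C_c^\infty(\operatorname{int}J)$, then $\varphi=0$ on $J$, and so $\Lambda\varphi=0$. Since $Y_b$ is a Hilbert space, $\Lambda$ is a norm limit of functionals $\varphi\mapsto\int k\varphi$ with real $k\in C_c^\infty(\operatorname{int}J)$. This proves cases (a) and (b).

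*Step 4: case (c).* Here $V$ is constant, so the harmonics decouple. The operator $\mathcal A=\Delta+V$ has compact resolvent and finitely many eigenvalues with real part at least $-\sigma$. Let $\xi_1,\dots,\xi_r$ be a real basis of the corresponding spectral subspace of its adjoint.

If $\varphi''+V\varphi=\zeta\varphi$ and $\varphi'(0)=0$, then $X=(\int_0^1\varphi\xi_i)_i$ satisfies
$$\zeta X=A_0X+B_0\varphi'(1),\qquad B_0=(\xi_i(1))_i,$$
with a fixed real matrix $A_0$. The adjoint Volterra term at $x$ involves only values on $[x,1]$. By Gronwall's inequality, an adjoint eigenfunction therefore cannot satisfy $\xi(1)=\xi'(1)=0$. By the Hautus test, $(A_0,B_0)$ is controllable.

Choose a real row $K_0$ such that $A_0+B_0K_0$ has its spectrum in $\operatorname{Re}\zeta<-\sigma$, and put $\Lambda\varphi=K_0X$. Suppose that $\operatorname{Re}\zeta\ge-\sigma$ and $\varphi'(1)=\Lambda\varphi$. Then $X=0$, so $\varphi'(1)=0$ and $\mathcal A\varphi=\zeta\varphi$. Thus $\varphi$ equals its spectral projection, which is zero since $X=0$. So $\Lambda$ is $\sigma$-stable. By the openness proved in Step 3, its $L^2$ kernel can be replaced by one in $C_c^\infty(0,1)$. ∎

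## 5. Well-posedness and Stability of the Original System

**Proof of Theorem 2.1.** Take $k$ from Proposition 4.1. Multiplication by $\exp(-\int_0^tc_2)$ removes $c_2$ and preserves (4). We may therefore assume that $c_2=0$.

Let $\mathcal K(x,t)$ be the Neumann heat kernel with pole at $1$. A mild solution is a function in $C([0,\infty);L^1)$ such that, for $t\ge t_0\ge0$,
$$w[t]=e^{(t-t_0)\Delta}w[t_0]+\int_{t_0}^te^{(t-\tau)\Delta}\big(V(\tau)+c_3[\tau]\big)w[\tau]\,d\tau+\int_{t_0}^t\mathcal K[t-\tau]\,U(\tau)\,d\tau.\tag{20}$$
We have $\|\mathcal K[t]\|_1=1$ and $|U|\le\|k\|_\infty\|w\|_1$. Picard iteration in $L^1$ proves (i). It also gives $\|w[t]\|_1\le C\|w[t_0]\|_1$ for $0\le t-t_0\le T$.

For $0<t\le T$ we use the standard bounds
$$\|e^{t\Delta}\|_{L^1\to L^\infty}+\|e^{t\Delta}\|_{L^\infty\to W^{1,\infty}}+\|\mathcal K[t]\|_\infty\le Ct^{-1/2},\qquad\|e^{t\Delta}\|_{L^1\to W^{1,\infty}}\le Ct^{-1}.$$
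Inserted in (20), they give $\|w[t]\|_\infty\le C(t-t_0)^{-1/2}\|w[t_0]\|_1$. The first integral in (20) is then bounded in $W^{1,\infty}$, because $\int_{t_0}^t(t-\tau)^{-1/2}(\tau-t_0)^{-1/2}d\tau=\pi$.

The $x$-derivative of the second integral solves the heat equation with zero initial value and Dirichlet data $0$ and $U$. It is thus bounded by $\sup|U|$. Altogether, uniformly in $t_0$,
$$\|w[t]-e^{(t-t_0)\Delta}w[t_0]\|_{1,\infty}\le C\|w[t_0]\|_1,\qquad0<t-t_0\le T.\tag{21}$$

Let $\Phi$ be the period map on $L^1$ when $c_3=0$. It is compact by (21). Suppose that $\Phi w_0=e^{sT}w_0$ with $w_0\ne0$. Then $u=e^{-st}w$ is periodic and bounded in $W^{1,\infty}$. Taking Fourier coefficients in the weak form of (2) gives (5), with $\hat v_j=\int_0^1k\hat u_j$. By Proposition 4.1, $\operatorname{Re}s<-\sigma$.

The spectral radius of $\Phi$ is therefore less than $e^{-\sigma T}$. Hence $\|\Phi\|<e^{-\sigma T}$ in some equivalent norm. For general $c_3$, Gronwall's inequality shows that the maps $w[mT]\mapsto w[(m+1)T]$ converge to $\Phi$ in operator norm as $m\to\infty$. It follows that
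$$\|w[t]\|_1\le Ce^{-\sigma t}\|w_0\|_1,\qquad t\ge0.\tag{22}$$

For $t\ge T$, (21) with $t_0=t-T$ and (22) give $\|w[t]\|_{1,\infty}\le Ce^{-\sigma t}\|w_0\|_1$. This implies all three estimates in (ii).

For $t\le T$, use (21) with $t_0=0$ and the $L^1\to W^{1,\infty}$ bound above. The semigroup $e^{t\Delta}$ is a contraction on every $L^p$. It is also a contraction on every $W^{1,p}$, since differentiation intertwines it with the Dirichlet heat semigroup. This proves (ii), with a constant independent of $p$.

Assertion (iii) follows from (ii) by linearity. ∎

**Remark 5.1.** Suppose that $c$ and $f$ are $C^1$, and that $w_0\in C^{2+\beta}[0,1]$, with $0<\beta<1$, satisfies both boundary conditions. On bounded time intervals, $w$ is then Lipschitz in $x$ by (ii), and hence $\frac12$-Hölder in $t$. The input $U$ is Lipschitz because $k\in C_c^\infty(0,1)$. By [12, Chapter IV, Theorem 5.3], $w$ is a classical solution of class $C^{2+\beta,1+\beta/2}$, as in [4].

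## 6. Conclusion

For time-periodic coefficients, the global separability condition (1) can be replaced by finite-order conditions at the boundary. Without a Volterra term, one condition at the controlled endpoint suffices. The feedback remains static and independent of $c_2$, and the estimates hold uniformly in $p\in[1,+\infty]$.

The order $n$ comes from a compactness argument, and we give no bound on it, on $k$ or on $C$. We do not know whether (R) and (L) can be removed. In particular, a non-separable coefficient combined with a Volterra kernel that does not vanish at $x=1$ is not covered. The proof also relies on periodicity through (7).

## Appendix

### A.1. Zeros at the boundary

We use the following case of Angenent's theorem [1, Theorem C]. Let $y$ be a nontrivial real bounded solution of $y_t=y_{xx}+ay$ on a circle over a finite time interval, with $a\in L^\infty$. Then the number of zeros of $y[t]$ is finite for $t>0$ and nonincreasing. It drops strictly across every time at which $y[t]$ has a multiple zero.

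**Lemma A.1.** *Let $y$ be a real continuous solution of $y_t=y_{xx}+c_1y$ on $[0,1]\times[0,\infty)$ with homogeneous Neumann conditions. If $y$ does not vanish identically for all large $t$, then $y(1,t)\ne0$ for all large $t$.*

**Proof.** Extend $y$ and $c_1$ evenly and $2$-periodically in $x$. Every zero at $x=1$ is then multiple. The zero number can drop only finitely often after $t=1$. ∎

### A.2. A transmutation formula

**Lemma A.2.** *Let $0<\epsilon\le1$. On $[-\epsilon,\epsilon]$ let*
$$W\varphi(x)=a(x)\varphi(x)+\int_0^{|x|}g(x,y)\varphi(y)\,dy,$$
*where $a,g$ are real Borel functions with $\sup|a|+\sup|g|\le M$. There are real functionals $A_\tau,B_\tau$ on $C[-\epsilon,\epsilon]$, weak-$*$ continuous in $\tau\in[0,\epsilon]$ and of norm at most $C(M)$, with the following property. For every $\zeta\in\mathbb C$ and every $H^2$ solution of $\varphi''+W\varphi=\zeta\varphi$,*
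$$\cosh(\mu\tau)\varphi(0)=A_\tau\varphi,\qquad2\cosh(\mu\tau)\varphi'(0)=\varphi'(\tau)+\varphi'(-\tau)+B_\tau\varphi .$$

**Proof.** For continuous $\varphi$, consider on the triangle $\{\tau\ge0,\ |x|+\tau\le\epsilon\}$ the equation
$$\Psi(x,\tau)=\frac{\varphi(x+\tau)+\varphi(x-\tau)}2+\frac12\int_0^\tau\!\!\int_{x-\tau+r}^{x+\tau-r}(W\Psi[r])(y)\,dy\,dr.\tag{23}$$
Its right side involves only values of $\Psi$ in the triangle. Successive approximation gives a unique continuous solution, which is linear in $\varphi$ and satisfies $\max|\Psi|\le C(M)\max|\varphi|$. Set
$$A_\tau\varphi=\Psi(0,\tau),\qquad B_\tau\varphi=\int_0^\tau\big((W\Psi[\tau-y])(y)-(W\Psi[\tau-y])(-y)\big)\,dy .$$
If $\varphi''+W\varphi=\zeta\varphi$, then $\cosh(\mu\tau)\varphi(x)$ solves $\Psi_{\tau\tau}=\Psi_{xx}+W\Psi$ with data $(\varphi,0)$. By d'Alembert's formula, it is the solution of (23). Evaluating (23) and its $x$-derivative at $x=0$ gives the two identities. ∎

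## References

[1] S. Angenent, The zero set of a solution of a parabolic equation, *J. Reine Angew. Math.* 390 (1988), 79–96.

[2] Y. Bi, J. Zheng, G. Zhu, Input-to-state stabilization of 1-D parabolic PDEs under output feedback control, arXiv:2406.11264.

[3] Y. Bi, J. Zheng, G. Zhu, Input-to-state stabilisation of 1-D time-varying parabolic PDEs involving Dirichlet boundary disturbances by static backstepping control, *J. Control Decis.* (2025), doi:10.1080/23307706.2025.2477632.

[4] Q. Chen, J. Zheng, G. Zhu, Exponential stabilization and continuous dependence of solutions on initial data in different norms for space-time-varying linear parabolic PDEs, arXiv:2207.00914.

[5] Q. Chen, J. Zheng, G. Zhu, Proof of Proposition 3.1 in the paper titled "Backstepping control of a class of space-time-varying linear parabolic PDEs via time invariant kernel functions", arXiv:2301.10415.

[6] S.-N. Chow, K. Lu, J. Mallet-Paret, Floquet theory for parabolic differential equations, *J. Differential Equations* 109 (1994), 147–200.

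[7] F. Forstnerič, *Stein Manifolds and Holomorphic Mappings*, 2nd ed., Springer, 2017.

[8] Y. Kannai, Off diagonal short time asymptotics for fundamental solutions of diffusion equations, *Comm. Partial Differential Equations* 2 (1977), 781–830.

[9] I. Karafyllis, N. Espitia, M. Krstic, Event-triggered gain scheduling of reaction-diffusion PDEs, arXiv:2005.13945.

[10] M. Krstic, A. Smyshlyaev, *Boundary Control of PDEs: A Course on Backstepping Designs*, SIAM, 2008.

[11] K. Kunisch, S. S. Rodrigues, D. Walter, Stabilizability for nonautonomous linear parabolic equations with actuators as distributions, *ESAIM Control Optim. Calc. Var.* 30 (2024), article 43.

[12] O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, AMS, 1968.

[13] A. Lunardi, Stabilizability of time-periodic parabolic equations, *SIAM J. Control Optim.* 29 (1991), 810–828.

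[14] T. Meurer, A. Kugi, Tracking control for boundary controlled parabolic PDEs with varying parameters: combining backstepping and differential flatness, *Automatica* 45 (2009), 1182–1194.

[15] J. Sieber, Generic stabilizability for time-delayed feedback control, arXiv:1508.05671.

[16] A. Smyshlyaev, M. Krstic, On control design for PDEs with space-dependent diffusivity or time-dependent reactivity, *Automatica* 41 (2005), 1601–1608.

[17] R. Triggiani, On the stabilizability problem in Banach space, *J. Math. Anal. Appl.* 52 (1975), 383–403.

[18] S.-H. Wang, E. J. Davison, On the stabilization of decentralized control systems, *IEEE Trans. Automat. Control* 18 (1973), 473–478.

[19] G. Wang, Y. Xu, Equivalent conditions on periodic feedback stabilization for linear periodic evolution equations, arXiv:1305.1711.

[20] N. M. Wereley, S. R. Hall, Frequency response of linear time periodic systems, *Proc. 29th IEEE Conference on Decision and Control*, 1990.
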